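\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}

\begin{document}

\title{Capacity of the Noiseless Binary Two-hop Relay Channel with a Finite Battery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a binary two-hop channel whose relay is powered only by the symbols it receives. A received one stores one energy unit in a battery of size $U$, and a transmitted one costs $m$ units. Earlier work gives achievable rates for this channel. For noiseless hops, we determine the capacity for all $1\le m\le U$. It is the supremum of a single-letter expression over auxiliary variables of arbitrary finite cardinality, and a convex program with at most $(N+1)^U$ auxiliary letters gives it within $4U/N^2$ bits. The previously known rate is the case $N=1$. We find exactly when that rate is optimal; it never is for $m\le5$. We also show that the capacity is the logarithm of the largest root of an explicit polynomial when $U=m$ and, for large $m$, for all $U$ up to a sharp threshold asymptotic to $(\pi/\ln m)^{2/3}m^{4/3}$. Finally, for memoryless noise in both hops, we give multi-letter upper and lower bounds that converge at an explicit rate.
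\end{abstract}

\section{Introduction}
A relay that harvests Radio Frequency (RF) energy needs no power supply of its own. The signal that brings it a message must then also bring the energy to forward that message, and the two tasks compete. A transmitter that sends mostly energy-carrying symbols conveys little information, while one that sends few of them silences the relay. A finite battery adds memory to this trade-off, and the receiver cannot observe the battery.

The trade-off on a single link was formulated by Varshney \cite{Varshney}. Fouladgar and Simeone \cite{FS} treated a harvesting relay with unlimited storage. Popovski, Fouladgar and Simeone \cite{PFS} gave inner and outer bounds for two nodes that exchange finitely many energy units. Point-to-point channels with a finite battery and random energy arrivals were studied in \cite{TOYU,SNO,MH}. For the noiseless binary channel of this type with a unit battery, Shemuel, Sabag and Permuter \cite{SSP} obtained convex programs that converge to the capacity, using the $Q$-graph method of \cite{SPP}. In these point-to-point models the arriving energy carries no message.

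The two-hop relay channel with finite battery (THRC-FB) was introduced by Abdollahi Bafghi, Mirmohseni and Aref \cite{BMA}. Their main theorem states that, for noiseless hops, all rates below
\begin{equation}\label{eq:old}
\max\ \min\{H(X_2|S),\,H(X_1|X_2,S)\}
\end{equation}
are achievable. Here $X_1$ and $X_2$ are the symbols of the transmitter and the relay, and $S$ is the battery level in steady state. Their later paper \cite{BMA2} extends the achievability results to noise in either hop, and its Theorem~1 reduces to \eqref{eq:old} when the noise is removed. A tight upper bound was left open in \cite{BMA}. We know of no later converse, and of no better rate for the noiseless channel.

In this paper, we determine the capacity of the noiseless THRC-FB. The first term of \eqref{eq:old} conditions on the battery level, and so discards the information that this level passes on to the receiver. We replace $S$ in that term by an auxiliary variable that represents a belief about the battery, and prove a matching converse with an explicit cardinality--error bound (Theorem~\ref{thm:cap}). Next, we give closed forms for the capacity under explicit conditions, and a necessary and sufficient condition for \eqref{eq:old} to be optimal (Theorem~\ref{thm:closed}). For large energy cost $m$, we locate the battery size at which the first hop begins to limit the rate (Theorem~\ref{thm:threshold}). Last, we give converging bounds for noisy hops (Theorem~\ref{thm:noisy}).

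Several tools are borrowed. Achievability uses the decode-and-forward theorem of Cover and El Gamal \cite{CEG} with code functions as relay inputs, as in Kramer \cite{Kramer}. The Markov condition in our formula is a randomized form of the invariance condition in \cite{SPP,SSP}. Rounding beliefs to a grid is classical in partially observed control \cite{Lovejoy}. Our rounding lemma is a version of channel upgrading, for which the power law and the reduction to binary variables are due to Kartowsky and Tal \cite{KT} and Ordentlich and Tal \cite{OT}. Signalling through waiting times appears in \cite{TOYU,BMA2,LHK}.

\section{System Model}
\textbf{Notation}: We write $X_1^n=(X_{1,1},\dots,X_{1,n})$, and likewise $X_2^n$ and $Q^n$. Entropies are in bits, $\log$ has base $2$, and $h$ is the binary entropy function. We write $a\sim b$ for $a/b\to1$, and $c$ denotes a positive constant that may change from line to line. The causally conditioned entropy is
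\[
H(X_1^n\|X_2^n)=\sum_{i=1}^nH(X_{1,i}|X_1^{i-1},X_2^i).
\]

Fix integers $1\le m\le U$. In slot $i$ the transmitter sends $X_{1,i}\in\{0,1\}$ and the relay sends $X_{2,i}\in\{0,1\}$. In the Noiseless THRC-FB, the relay observes $Y_{2,i}=X_{1,i}$ and the receiver observes $Y_{3,i}=X_{2,i}$. The battery level is $S_i\in[0:U]$. The symbol $X_{2,i}=1$, called a \emph{pulse}, is permitted only if $S_i\ge m$, and
\begin{equation}\label{eq:battery}
S_{i+1}=g(S_i,Y_{2,i},X_{2,i}),\qquad g(s,y,x)=\min\{s+y-mx,\,U\}.
\end{equation}
This is the constraint in \cite[(1), (2), Theorem~1]{BMA}, with the recursion of \cite[(4)]{BMA2}. In the Noisy THRC-FB, the two hops are independent binary memoryless channels.

A code consists of an encoder that maps a uniform message in $[1:2^{nR}]$ to $x_1^n$, relay functions $x_{2,i}=f_i(y_2^{i-1})$ that respect the battery, and a decoder acting on $y_3^n$. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability.

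We take $S_1=U$. This does not affect $C$, since the battery can be filled in a negligible number of slots. A pair $(x_1^n,x_2^n)$ is \emph{admissible} if it respects the battery in the noiseless channel. Since $g$ is nondecreasing in its first two arguments, a pair that respects the battery from some initial level is admissible. A \emph{strategy} of length $n$ is a tuple $f=(f_1,\dots,f_n)$ that respects the battery for every received sequence. The relay functions of any code form a strategy once they are set to $0$ on sequences that cannot occur.

We use the following result \cite[Theorem~1]{CEG}, \cite[Ch.~16]{EK}. In a discrete memoryless relay channel with inputs $X,X_r$, relay output $Y_r$ and receiver output $Y$, all rates below
\begin{equation}\label{eq:df}
\max_{p(x,x_r)}\min\{I(X;Y_r|X_r),\,I(X,X_r;Y)\}
\end{equation}
are achievable. If $X-(X_r,Y_r)-Y$ is a Markov chain for all input laws, then \eqref{eq:df} is the capacity.

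\section{Noiseless THRC-FB}
We begin with three lemmas and derive the capacity from them. We then evaluate it in closed form where we can.

\subsection{The capacity}
Let $M_n$ be the largest number of distinct words $x_2^n$ that one strategy of length $n$ can produce.

\begin{lemma}\label{lem:count}
$C=\lim_n\frac1n\log M_n$. Every rate below $C$ is achievable with zero error, and a code of length $n$ and rate $R$ is decoded correctly with probability at most $2^{(n+U)C-nR}$.
\end{lemma}
\begin{IEEEproof}
Choosing one input for each output gives a zero-error code with $M_n$ messages, and no code decodes more than $M_n$ messages correctly. Two codes can be joined by $U$ charging slots, so $M_{n+k+U}\ge M_nM_k$. Since $M_n$ is nondecreasing, it follows that
\[
\liminf_n\frac{\log M_n}{n}\ge a:=\sup_k\frac{\log M_k}{k+U}.
\]
By definition, $\log M_n\le(n+U)a$. All claims follow, with $C=a$.
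\end{IEEEproof}

\begin{lemma}\label{lem:ach}
For every random admissible pair $(X_1^n,X_2^n)$,
\[
(n+U)\,C\ge\min\{H(X_2^n),\,H(X_1^n\|X_2^n)\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Omega_1,\dots,\Omega_n$ be independent and uniform on $(0,1)$. Generate the pair slot by slot. Put $X_{2,i}=1$ exactly when $\Omega_i<P(X_{2,i}=1|X_1^{i-1},X_2^{i-1})$, where this probability is $0$ on histories of probability zero. Then draw $X_{1,i}$ from its conditional law given $(X_1^{i-1},X_2^i)$, using fresh randomness. The pair has the prescribed law, and $\Omega^n$ determines a strategy $F$ with $X_2^n=F(X_1^n)$. Moreover,
\[
H(X_1^n|F)\ge H(X_1^n|\Omega^n)=H(X_1^n\|X_2^n).
\]
Regard $U$ charging slots followed by $n$ data slots as one use of a memoryless relay channel. Its inputs are a word $x_1^n$ and a strategy $f$, and its outputs are $x_1^n$ and $f(x_1^n)$. Now apply \eqref{eq:df}.
\end{IEEEproof}

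For an integer $N\ge1$, put $t_j=\sin^2(j\pi/2N)$, $j\in[0:N]$. Let $\Gc_N$ be the set of p.m.f.s on $[0:U]$ of the form
\begin{equation}\label{eq:hazard}
q(s)=b_s\prod_{j<s}(1-b_j),\qquad b_U=1,
\end{equation}
with $b_0,\dots,b_{U-1}\in\{t_0,\dots,t_N\}$. Thus $|\Gc_N|\le(N+1)^U$.

\begin{lemma}\label{lem:round}
For every p.m.f. $\beta$ on $[0:U]$ there is a pair $(S,Q)$, with $S$ distributed as $\beta$ and $Q\in\Gc_N$, such that $P(S=s|Q)=Q(s)$ and $I(S;Q)\le4U/N^2$.
\end{lemma}
\begin{IEEEproof}
Write $\beta$ in the form \eqref{eq:hazard} with $b_s\in[0,1]$. Round each $b_s$ independently to a neighbouring grid point $\hat b_s$, with $\E\hat b_s=b_s$. Let $Q$ be the resulting p.m.f., and draw $S$ from $Q$. By independence, $\E Q=\beta$. Let $d$ denote binary divergence. The chain rule and the $\chi^2$ bound give
\[
I(S;Q)=\E D(Q\|\beta)\le\sum_{s<U}\E\,d(\hat b_s\|b_s)\le\log e\sum_{s<U}\frac{\mathrm{Var}\,\hat b_s}{b_s(1-b_s)},
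\]
where terms with $b_s\in\{0,1\}$ are zero. If $b$ lies between consecutive grid points $t<t'$, the variance is $(t'-b)(b-t)$. By the Cauchy--Schwarz inequality,
\[
1-\frac{(t'-b)(b-t)}{b(1-b)}=\frac{tt'}{b}+\frac{(1-t)(1-t')}{1-b}
\ge\Big(\sqrt{tt'}+\sqrt{(1-t)(1-t')}\Big)^2=\cos^2\frac{\pi}{2N}.
\]
Hence $I(S;Q)\le U(\pi/2N)^2\log e\le4U/N^2$.
\end{IEEEproof}

Consider p.m.f.s $P$ of $(Q,S,X_1,X_2,Q')$, where $Q$ and $Q'$ share a finite alphabet, and put $S'=g(S,X_1,X_2)$. Let $\Pc$ be the set of those $P$ for which
\begin{itemize}
\item[(a)] $P(S<m,\,X_2=1)=0$;
\item[(b)] $(S',Q')$ has the same law as $(S,Q)$;
\item[(c)] $(Q,X_2)-Q'-S'$ is a Markov chain.
\end{itemize}
Let $\Pc_N$ be the set of those $P$ with auxiliary alphabet $\Gc_N$ that satisfy (a), $P_Q=P_{Q'}$, and
\begin{equation}\label{eq:linear}
P(q,s)=P(q)\,q(s),\qquad P(q,x_2,q',s')=P(q,x_2,q')\,q'(s').
\end{equation}
These constraints are linear, and they imply (b) and (c). So $\Pc_N$ is a polytope contained in $\Pc$. Define
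\[
R(P)=\min\{H(X_2|Q),\,H(X_1|X_2,S,Q)\},\qquad C_N=\max_{P\in\Pc_N}R(P).
\]
Conditional entropy is concave in the joint p.m.f., so $C_N$ is the value of a convex program.

\begin{theorem}\label{thm:cap}
For all $1\le m\le U$, the capacity of the Noiseless THRC-FB is
\begin{equation}\label{eq:cap}
C=\sup_{P\in\Pc}\ \min\{H(X_2|Q),\,H(X_1|X_2,S,Q)\}.
\end{equation}
Moreover, $C_N\le C\le C_N+4U/N^2$ for every $N\ge1$.
\end{theorem}
\begin{IEEEproof}
It suffices to prove $C\ge R(P)$ for $P\in\Pc$, and $C\le C_N+4U/N^2$.

\textit{Achievability:} Draw $(S_1,Q_1)$ from $P_{SQ}$. Given the past, draw $(X_{1,i},X_{2,i},Q_{i+1})$ from $P(\cdot|S_i,Q_i)$ and update the level by \eqref{eq:battery}. The pair $(X_1^n,X_2^n)$ is admissible by (a), and the process is stationary by (b). We claim that
\[
P(S_i=s|Q^i,X_2^{i-1})=P_{S|Q}(s|Q_i).
\]
This is true for $i=1$. If it holds for $i$, then, given $(Q^i,X_2^{i-1})$, the tuple $(S_i,X_{1,i},X_{2,i},Q_{i+1})$ has law $P(\cdot|Q=Q_i)$. So the law of $S_{i+1}$ given $(Q^{i+1},X_2^i)$ is $P_{S'|QX_2Q'}(\cdot|Q_i,X_{2,i},Q_{i+1})$. By (c) and (b), this equals $P_{S|Q}(\cdot|Q_{i+1})$, which proves the claim. Therefore
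\begin{align*}
H(X_2^n)&\ge\sum_iH(X_{2,i}|Q^i,X_2^{i-1})=nH(X_2|Q),\\
H(X_1^n\|X_2^n)&\ge\sum_iH(X_{1,i}|X_1^{i-1},X_2^i,S_i,Q_i)=nH(X_1|X_2,S,Q).
\end{align*}
Lemma~\ref{lem:ach} with $n\to\infty$ gives $C\ge R(P)$.

\textit{Converse:} Fix a strategy with $M_n$ outputs, and let $X_1^n$ be uniform on $M_n$ words with distinct outputs. Then $H(X_1^n)=H(X_2^n)=\log M_n$, and $(S_i,X_2^i)$ is a function of $X_1^{i-1}$.

We construct $Q_1,\dots,Q_{n+1}$ in order. Let $\beta_i$ be the conditional law of $S_i$ given $(Q^{i-1},X_2^{i-1})$. Take the kernel $P_{Q|S}$ that Lemma~\ref{lem:round} provides for $\beta_i$, and obtain $Q_i$ by passing $S_i$ through it with fresh randomness. Then
\begin{equation}\label{eq:post}
P(S_i=s|Q^i,X_2^{i-1})=Q_i(s),\qquad I(S_i;Q_i|Q^{i-1},X_2^{i-1})\le4U/N^2.
\end{equation}

\textbf{Relay}: The sequence $Q^i$ is generated from $X_1^{i-1}$ and independent randomness. Hence
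\begin{equation}\label{eq:cut1}
\log M_n=\sum_iH(X_{1,i}|X_1^{i-1},Q^i)\le\sum_iH(X_{1,i}|X_{2,i},S_i,Q_i).
\end{equation}

\textbf{Receiver}: We bound one joint entropy from both sides:
\begin{align*}
H(Q^n,X_2^n)&\le\sum_iH(Q_i|Q^{i-1},X_2^{i-1})+\sum_iH(X_{2,i}|Q_i),\\
H(Q^n,X_2^n)&\ge H(X_2^n)+H(Q^n|X_1^n)=\log M_n+\sum_iH(Q_i|Q^{i-1},X_2^{i-1},S_i).
\end{align*}
With \eqref{eq:post}, these give
\begin{equation}\label{eq:cut2}
\log M_n\le\sum_iH(X_{2,i}|Q_i)+4nU/N^2.
\end{equation}

Let $P^{(n)}$ be the average over $i\in[1:n]$ of the laws of $(Q_i,S_i,X_{1,i},X_{2,i},Q_{i+1})$. It satisfies (a), and it satisfies \eqref{eq:linear} by \eqref{eq:post}. Its marginals for $Q$ and $Q'$ differ by at most $1/n$ in each entry. By concavity, \eqref{eq:cut1} and \eqref{eq:cut2},
\[
R(P^{(n)})\ge\frac1n\log M_n-\frac{4U}{N^2}.
\]
Any limit point of $P^{(n)}$ lies in $\Pc_N$. Continuity of $R$ and Lemma~\ref{lem:count} give $C_N\ge C-4U/N^2$.
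\end{IEEEproof}

Note that $\Gc_1$ consists of the point masses. For $N=1$ we may thus identify $Q$ with $S$, and $\Pc_1$ becomes the set of stationary laws of $(S,X_1,X_2)$ satisfying (a). Let $P^\circ\in\Pc_1$ be the stationary law obtained by choosing uniformly among the permitted pairs $(x_1,x_2)$ in each state. This chain is irreducible on $[0:U]$ and has self-loops. Mixing any $P\in\Pc_1$ with a little of $P^\circ$ meets the indecomposability assumption of \cite{BMA}. Hence \emph{the rate \eqref{eq:old} is exactly $C_1$}.

For $m=1$ the relay can repeat its previous received symbol, so $C=1$. On the other hand, $C_1<1$. Indeed, $C_1=1$ would require all four pairs $(x_1,x_2)$ to occur in every state of positive probability. The chain would then reach state $0$, where no pulse is permitted. In the rest of this section, $m\ge2$.

\subsection{Closed forms and comparison with the known rate}
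Let $\Gamma$ be the state diagram obtained when the transmitter sends only ones. Its vertices are $[1:U]$. It has an edge $v\to\min\{v+1,U\}$ labelled $0$ for each $v$, and an edge $v\to v-m+1$ labelled $1$ for each $v\ge m$. By monotonicity of $g$, the relay word of every admissible pair labels a path from $U$. The graph is irreducible and has one loop, at $U$. Let $\lambda\in(1,2)$ be its Perron root and $r$ a positive right eigenvector.

The maxentropic chain on $\Gamma$ \cite{MRS} follows the edge $v\to v'$ with probability $r(v')/(\lambda r(v))$. Let $\omega$ be the stationary probability of the loop, that is, the fraction of slots in which energy overflows.

An \emph{excursion} is a path that leaves $U$ by a pulse and stops at its first return to $U$. When started with a pulse at $U$, the chain splits into i.i.d. \emph{cycles}. Each cycle is an excursion of length $T\ge m$ followed by an independent number $W$ of loops. A path of length $\ell$ from $U$ to $U$ has probability $\lambda^{-\ell}$, so
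\begin{equation}\label{eq:cycle}
P(W=w)=(1-\lambda^{-1})\lambda^{-w}\ \ (w\ge0),\qquad \E W=\frac1{\lambda-1},\qquad \omega=\frac{\E W}{\E T+\E W}.
\end{equation}
The loop and the shortest excursion give
\begin{equation}\label{eq:lamlow}
\lambda^{-1}+\lambda^{-m}\le1,\quad\text{with equality if }U=m.
\end{equation}

Both $\lambda$ and $\omega$ are explicit. Define polynomials by $\Phi_v=0$ for $v<0$, $\Phi_0=1$, and $\Phi_v(z)=z\Phi_{v-1}(z)-\Phi_{v-m}(z)$ for $v\ge1$. Equivalently,
\begin{equation}\label{eq:gf}
\sum_{v\ge0}\Phi_v(z)\,t^v=\frac1{1-zt+t^m}.
\end{equation}
The eigenvector equations give $r(v)\propto\Phi_{v-1}(\lambda)$ and show that \emph{$\lambda$ is the largest real root of $\Phi_U-\Phi_{U-1}$}.

For $k<U$, let $A_k$ be the adjacency matrix of the subgraph on $[1:k]$. Its eigenvalues are the zeros of $\Phi_k$, and $zI-A_k$ maps $(\Phi_0,\dots,\Phi_{k-1})^{\mathsf T}$ to $(0,\dots,0,\Phi_k)^{\mathsf T}$. Hence
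\begin{equation}\label{eq:res}
(zI-A_k)^{-1}_{v,k}=\frac{\Phi_{v-1}(z)}{\Phi_k(z)},\qquad
G(z):=\sum_{\text{excursions}}z^{-\text{length}}=\frac{\Phi_{U-m}(z)}{z\,\Phi_{U-1}(z)},
\end{equation}
whenever $z$ exceeds the spectral radius of $A_{U-1}$. The mean return time to $U$ is $-z\frac{d}{dz}(z^{-1}+G(z))$ at $z=\lambda$. This gives
\[
\omega=\frac{\Phi_{U-1}(\lambda)}{\lambda\,\big(\Phi_U'(\lambda)-\Phi_{U-1}'(\lambda)\big)}.
\]

The next lemma lets the transmitter turn the overflowing energy into information.

\begin{lemma}\label{lem:cycle}
Let the relay send the labels of the cycles. In cycle $j$, let the transmitter send a word $B_j$ drawn from a fixed conditional law given that cycle, independently across cycles. Assume that each cycle is admissible and ends with a full battery. Let $Z_j$ be a fixed function of cycle $j$, and assume that $X_{2,i}$ is determined by $Z=(Z_j)_{j\ge1}$ and $X_1^{i-1}$. If
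\[
H(B_1|Z_1)\ge(\E T+\E W)\log\lambda,
\]
then $C\ge\log\lambda$.
\end{lemma}
\begin{IEEEproof}
Each possible path of length $n$ has probability $\Theta(\lambda^{-n})$, so $H(X_2^n)=n\log\lambda+O(1)$. By assumption, $H(X_1^n\|X_2^n)\ge H(X_1^n|Z)$. The pair $(Z,X_1^n)$ determines $X_2^{n+1}$, and hence the words $B_j$ of all cycles completed by time $n$. So $-\log P(X_1^n|Z)$ is at least the sum of $-\log P(B_j|Z_j)$ over those cycles. The strong law of large numbers and Fatou's lemma give
\[
\liminf_n\frac1nH(X_1^n|Z)\ge\frac{H(B_1|Z_1)}{\E T+\E W}.
\]
Now apply Lemma~\ref{lem:ach}.
\end{IEEEproof}

\begin{theorem}\label{thm:closed}
For the Noiseless THRC-FB with $2\le m\le U$, the following hold.
\begin{enumerate}
\item $C\le\log\lambda$. The inequality is strict if $\omega<1/2$ and $h(\omega)<\log\lambda$.
\item $C=\log\lambda$ if $\omega\ge\log\lambda$, or if
\begin{equation}\label{eq:suff}
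H(W)+\E\log\binom{W+m-1}{W}\ge\frac{\log\lambda}{\omega(\lambda-1)}.
\end{equation}
In particular, for $U=m$ we have $C=\log\lambda_m$, where $\lambda_m>1$ solves $z^m=z^{m-1}+1$.
\item $C\le h(\frac1{m+1})$, and $C\to h(\frac1{m+1})$ as $U\to\infty$ with $m$ fixed.
\item The rate \eqref{eq:old} equals $C$ if and only if $\omega\ge\log\lambda$. It is strictly below $C$ for every $U$ if $m\le5$, and for all sufficiently large $U$ for each fixed $m$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textit{Part 1:} There are $O(\lambda^n)$ paths of length $n$, so $C\le\log\lambda$ by Lemma~\ref{lem:count}. For the strict inequality, choose $\epsilon>0$ with $\omega+\epsilon<1/2$ and $h(\omega+\epsilon)<\log\lambda$. The maxentropic chain is finite and irreducible, so it uses the loop more than $(\omega+\epsilon)n$ times with exponentially small probability. There are therefore only $O(\lambda^ne^{-cn})$ such paths.

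Suppose the relay word of an admissible pair has $k$ pulses and $\ell$ loops, and the transmitter word has $j$ zeros. The final vertex in $\Gamma$ is $U+n-\ell-mk\le U$. The true final battery level is nonnegative, so
\begin{equation}\label{eq:energy}
j+mk\le n+U.
\end{equation}
Hence $j\le\ell+U$. Every remaining output is thus produced by a word with at most $(\omega+\epsilon)n+U$ zeros. It follows that $M_n\le O(\lambda^ne^{-cn})+2^{nh(\omega+\epsilon)+o(n)}$, and $C<\log\lambda$.

\textit{Part 2:} Let the relay follow the maxentropic chain. Let $X_1$ be uniform on the loop and equal to $1$ elsewhere. This law lies in $\Pc_1$, with $H(X_2|S)=\log\lambda$ and $H(X_1|X_2,S)=\omega$. So $\omega\ge\log\lambda$ implies $C_1=C=\log\lambda$.

For \eqref{eq:suff}, consider the window formed by the last $m$ slots of an excursion and the following $W$ loops. Only its first slot can contain a pulse. In the window, the transmitter sends a uniformly chosen word that has exactly $m$ ones and ends in a one. There are $\binom{W+m-1}{W}$ such words. In all other slots it sends ones. The cycle is admissible and ends with a full battery.

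Let $Z_j$ be the $j$th excursion. The next excursion starts just after the $m$th one of the window, so $X_{2,i}$ is determined by $(Z,X_1^{i-1})$. The left side of \eqref{eq:suff} is $H(B_1|Z_1)$, and the right side is $(\E T+\E W)\log\lambda$. Lemma~\ref{lem:cycle} applies. If $U=m$, then $T=m$ and $P(W=w)=\lambda^{-(m+w)}$ by \eqref{eq:lamlow}. So $H(W)$ alone equals the right side.

\textit{Part 3:} By \eqref{eq:energy}, either $j$ or $k$ is at most $(n+U)/(m+1)$. Counting transmitter words in the first case and relay words in the second gives the upper bound.

Now let $U\ge2mk$, and use blocks of length $(m+1)k$. In each block, choose independently and uniformly a transmitter word with $k$ zeros and a relay word with $k$ ones. Starting from level $mk$, every pulse is permitted, nothing overflows, and the block ends at level $mk$. Lemma~\ref{lem:ach} gives $C\ge\frac1{(m+1)k}\log\binom{(m+1)k}{k}$, which tends to $h(\frac1{m+1})$ as $k\to\infty$.

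\textit{Part 4:} Sufficiency was shown in Part 2. Assume $\omega<\log\lambda$. We first prove that $C_1<\log\lambda$.

Put $r(0)=r(1)/\lambda$. Then, for every $s\in[0:U]$,
\begin{equation}\label{eq:eig}
\lambda r(s)=\sum_{x_2\text{ permitted at }s}r(g(s,1,x_2)).
\end{equation}
The function $r$ is nondecreasing, because the number of paths of length $n$ from $s$ is nondecreasing in $s$. It is in fact strictly increasing. Suppose there is a tie at $s$, meaning $r(s)=r(s+1)$, and compare the sums \eqref{eq:eig} term by term. If $s\ge m$, there is a tie at $s-m+1$. If $s<m-1$, there is a tie at $s+1$. These steps lead to a tie at $m-1$, which is impossible because the sum for $m$ has an extra positive term.

For $P\in\Pc_1$, monotonicity and Gibbs' inequality give
\[
H(X_2|S)+\E\log r(S')\le H(X_2|S)+\E\log r(g(S,1,X_2))\le\log\lambda+\E\log r(S).
\]
By stationarity, $H(X_2|S)\le\log\lambda$. Equality forces $S'=g(S,1,X_2)$ almost surely, with the maxentropic transition probabilities. In that case $X_1=1$ except on the loop, so $H(X_1|X_2,S)\le\omega<\log\lambda$. Since the maximum defining $C_1$ is attained, $C_1<\log\lambda<1$.

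Next, let $P$ attain $C_1$. By the minimax theorem, there is $\mu\in[0,1]$ such that $P$ maximizes
\begin{equation}\label{eq:lagr}
\mu\sum_sP(s)H(X_2|S=s)+(1-\mu)\sum_{s,x_2}P(s,x_2)H(X_1|S=s,X_2=x_2)
\end{equation}
over $\Pc_1$, with value $C_1$. The maximum is $\log\lambda$ for $\mu=1$ and is $1$ for $\mu=0$. So $0<\mu<1$.

Replace $P$ by $(1-\epsilon)P+\epsilon P^\circ$. By concavity, each summand of \eqref{eq:lagr} falls by at most $\epsilon$. If a state of positive probability had a permitted pair of probability zero, one summand would rise by order $\epsilon\log(1/\epsilon)$, contradicting optimality. So no such pair exists. By stationarity, every state and every permitted pair has positive probability under $P$.

For the stationary chain defined by $P$ and $i\ge2$,
\[
H(X_{2,i}|X_2^{i-1})\ge H(X_{2,i}|X_{2,i-1},S_{i-1})=H(X_2|S)+\gamma,
\qquad\gamma=I(X_{2,i};S_i|X_{2,i-1},S_{i-1}).
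\]
Given $S_{i-1}=m-1$, both $S_i=m-1$ and $S_i=m$ occur, and a pulse has positive probability only in the second case. Hence $\gamma>0$. Also, $H(X_1^n\|X_2^n)\ge nC_1$, as in Theorem~\ref{thm:cap}. Append $\lfloor\epsilon n\rfloor$ slots in which the relay is silent and the transmitter sends uniform bits. For small $\epsilon>0$, Lemma~\ref{lem:ach} gives
\[
C\ge\frac{\min\{C_1+\gamma,\,C_1+\epsilon\}}{1+\epsilon}>C_1.
\]

It remains to check the two special cases. Since $T\ge m$, \eqref{eq:cycle} and \eqref{eq:lamlow} give $\lambda\ge\lambda_m$ and $\omega\le1/(1+m(\lambda_m-1))$. Numerically, for every $U\ge m$,
\[
\begin{array}{c|cccc}
m&2&3&4&5\\\hline
\omega<&0.448&0.418&0.397&0.382\\
\log\lambda>&0.694&0.551&0.464&0.405
\end{array}
\]
Finally, if $U\ge2mk$, every word of length $mk$ with $k$ ones labels a closed path at vertex $mk$. Hence $\liminf_{U\to\infty}\log\lambda\ge h(\frac1m)>h(\frac1{m+1})$. For large $U$, Part 3 gives $C<\log\lambda$, and then Part 2 gives $\omega<\log\lambda$.
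\end{IEEEproof}

For example, $C=\log\frac{1+\sqrt5}{2}$ for $m=U=2$. For $m=3$ and $U=4$, the largest root of $z^4-z^3-2z+1$ is $\lambda\approx1.5590$. The right side of \eqref{eq:suff} is then below $3.76$. The left side exceeds $3.92$ even if its expectation is restricted to $W\le4$. So $C=\log\lambda\approx0.6406$. In both examples \eqref{eq:old} is strictly smaller.

\subsection{The threshold for the closed form}
The equality $C=\log\lambda$ says that the relay does as well as if it knew the message in advance and received energy in every slot. We now find how far this extends when $m$ is large. For an excursion, let $\tau$ be the largest number such that each of its last $\tau$ steps ends at a vertex above $m$.

\begin{lemma}\label{lem:asym}
Let $m\to\infty$, let $U\ge m$ depend on $m$ arbitrarily, and put $K=U/m$ and $L=\ln m$. Then:
\begin{enumerate}
\item $\lambda-1\sim\ln\lambda\sim L/m$.
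\item If $K\le\sqrt L$, then $\omega\ge m^{-o(1)}$.
\item If $K\ge\sqrt L$, then $\omega\sim\pi^2/(K^3L^2)$ and $P(\tau\ge mK^3/L)\to1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $\xi_*=(m-1)^{1/m}$ and $z_*=\xi_*+\xi_*^{1-m}=m\xi_*/(m-1)$.

\textit{Part 1:} The adjacency matrix of $\Gamma$ maps the vector $(\xi_*^v)_v$ to at most $z_*$ times itself. So $\lambda\le z_*\le(em)^{1/m}$. By \eqref{eq:lamlow},
\[
\lambda^{-m}\le1-\lambda^{-1}\le\ln\lambda\le(1+L)/m.
\]
Thus $L-\ln(1+L)\le m\ln\lambda\le L+1$.

\textit{Part 2:} Since $r$ is nondecreasing, \eqref{eq:eig} gives $r(v-m+1)\le(\lambda-1)r(v)$ for $v\ge m$. The chain therefore climbs straight from $v-m+1$ to $v$ with probability at least
\[
\frac{\lambda^{1-m}}{\lambda-1}\ge\frac1{e(1+L)}.
\]
At most $2K+1$ such climbs cover all upward edges. From any vertex, the chain thus reaches $U$ within $U$ steps with probability at least $(e+eL)^{-2K-1}=m^{-o(1)}$. Hence $\E T\le m^{1+o(1)}$, while $\E W\sim m/L$.

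\textit{Part 3:} We estimate the polynomials $\Phi_v$ near $z_*$, and then read off the laws of $T$ and $\tau$.

\textbf{Dominant roots}: For $0<\theta\le4/U$, so that $m\theta\to0$, put
\[
\rho=\Big(\frac{\sin(m-1)\theta}{\sin\theta}\Big)^{1/m},\qquad z=z(\theta)=\frac{\rho\sin m\theta}{\sin(m-1)\theta}.
\]
Then $\xi_\pm=\rho e^{\pm\mathrm i\theta}$ solve $\xi+\xi^{1-m}=z$, so $1/\xi_\pm$ are poles of \eqref{eq:gf}. With $\psi(x)=\ln(\sin x/x)$,
\[
\ln\frac{\rho}{\xi_*}=\frac{\psi((m-1)\theta)-\psi(\theta)}m,\qquad
\ln\frac z{z_*}=\ln\frac\rho{\xi_*}+\psi(m\theta)-\psi((m-1)\theta).
\]
The power series $\psi(x)=-x^2/6-\cdots$ gives, uniformly in $\theta$ and $0\le v\le U$,
\begin{equation}\label{eq:taylor}
\rho^v\sim\xi_*^v,\qquad z(0+)=z_*,\qquad\frac{d\ln z}{d\theta}=-(m-1)\theta+O(m^3\theta^3)\sim-m\theta.
\end{equation}
In particular, $z/z_*=1+o(1/m)$.

Substitute $t=e^{w/m}/\xi_*$, with $\Re w\le1$ and $|\Im w|\le\pi m$. Uniformly in this half-strip,
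\begin{equation}\label{eq:denom}
(m-1)(1-zt+t^m)=e^w-1-m(e^{w/m}-1)+o(1).
\end{equation}
Here $|e^w-1|\le e+1$ and $m|e^{w/m}-1|\ge c\min\{|w|,m\}$. So the zeros of \eqref{eq:denom} stay in a bounded set, on which the function converges to $e^w-1-w$.

In $\Re w\le1$, this limit vanishes only at $0$, where it has a double zero. Indeed, a zero satisfies $|1+w|\le e$, so $|\Im w|<\pi$. In that range,
\[
\frac{e^w-1-w}{w^2}=\int_0^1(1-s)e^{sw}\,ds
\]
is positive for real $w$ and has nonzero imaginary part otherwise. By Hurwitz's theorem, for large $m$ the only poles of \eqref{eq:gf} in $|t|\le e^{1/m}/\xi_*$ are the simple poles $1/\xi_\pm$. The same bounds show that \eqref{eq:denom} has modulus at least $c|w|$ on $\Re w=1$. Cauchy's formula on this circle gives
\[
\Phi_v(z)=\sum_\pm\frac{\xi_\pm^v}{1-(\xi_*/\xi_\pm)^m}+O\big(\xi_*^ve^{-v/m}L\big).
\]
We can write
\[
1-(\xi_*/\xi_+)^m=1-\frac{(m-1)\sin\theta}{\sin(m-1)\theta}\,e^{-\mathrm im\theta}=\mathrm im\theta\,\chi_m(m\theta),
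\]
where $\chi_m$ is analytic on the unit disc, is bounded there uniformly in $m$, and has $\chi_m(0)=1$. So $\varphi(\theta)=-\arg\chi_m(m\theta)$ satisfies $\varphi(0)=0$ and $\varphi'(\theta)=O(m)$. Since $K\ge\sqrt L$, we have $e^{-K}L=o(1/L)$. Uniformly in $\theta$ and $U-1-m\le v\le U-1$, we obtain
\begin{equation}\label{eq:sine}
\xi_*^{-v}\,\Phi_v(z(\theta))=(2+o(1))\frac{\sin(v\theta+\varphi(\theta))}{m\theta}+o(1/L).
\end{equation}

\textbf{Change of variable}: Define $\eta$ by
\[
(U-1)\theta+\varphi(\theta)=\pi-\eta\,m\theta.
\]
The left side has derivative $(1+o(1))U$. So $\eta$ decreases from $\infty$ to $0$ as $\theta$ increases from $0$ to a value asymptotic to $\pi/U$. For $\eta$ in any fixed interval $[0,b]$, we have $\theta\sim\pi/U$ and $d\eta/d\theta\sim-K/\theta$. By \eqref{eq:taylor},
\begin{equation}\label{eq:kappa}
\frac{d\ln z}{d\eta}\sim\kappa:=\frac{\pi^2}{mK^3}.
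\end{equation}

For all $\eta\ge1/(4L)$, the fraction in \eqref{eq:sine} with $v=U-1$ is at least $\frac2\pi\min\{K/2,\eta\}$, so $\xi_*^{1-U}\Phi_{U-1}\ge c/L$. By continuity this also holds at $z_*$. The spectral radius of $A_{U-1}$ is a zero of $\Phi_{U-1}$ and is at most $z_*$. It therefore lies below all these values of $z$, and \eqref{eq:res} applies to them. Uniformly for $1/(4L)\le\eta\le b$ and $0\le j\le m$, \eqref{eq:sine} gives
\begin{equation}\label{eq:local}
\Phi_{U-1-j}(z)\sim2\xi_*^{U-1-j}\Big(\eta+\frac jm\Big),\qquad G(z)\sim\frac{1+\eta}{m\eta}.
\end{equation}
The function $G$ is decreasing, and $G(\lambda)=1-\lambda^{-1}\sim L/m$. So $z=\lambda$ corresponds to $\eta\sim1/L$.

\textbf{Law of $T$}: Fix $\sigma\ge-1/2$. By \eqref{eq:kappa}, the point $z=\lambda e^{\sigma\kappa/L}$ has $\eta\sim(1+\sigma)/L$. Hence
\[
\E e^{-\sigma\kappa T/L}=\frac{G(z)}{G(\lambda)}\to\frac1{1+\sigma}.
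\]
So $\kappa T/L$ converges in distribution to a unit exponential. Its mean converges to $1$, because the transforms converge on a neighbourhood of $\sigma=0$. By \eqref{eq:cycle}, $\omega\sim(m/L)/(L/\kappa)=\pi^2/(K^3L^2)$.

\textbf{Law of $\tau$}: If the excursion avoids $[1:m]$, then $\tau=T$. Now condition on the opposite event. Upward steps have size one, so the last visit to $[1:m]$ is at $m$. The remainder is a path from $m$ to $U$ with interior in $[m+1:U-1]$, chosen with probability proportional to $\lambda^{-\text{length}}$. The subgraph on these vertices has matrix $A_{U-1-m}$. By \eqref{eq:res}, these paths have generating function $1/(z\Phi_{U-1-m}(z))$.

For fixed $\sigma\ge0$, the point $z=\lambda e^{\sigma\kappa}$ has $\eta\to\sigma$. By \eqref{eq:local}, the conditional mean of $e^{-\sigma\kappa\tau}$ tends to $1/(1+\sigma)$. So $\kappa\tau$ converges conditionally to a unit exponential. Together with the limit law of $T$, this gives $P(\kappa\tau<\pi^2/L)\to0$, which is the last claim.
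\end{IEEEproof}

\begin{theorem}\label{thm:threshold}
Put
\[
U_*=\Big(\frac{\pi}{\ln m}\Big)^{2/3}m^{4/3},\qquad U_0=\frac{U_*}{(\log m)^{1/3}}.
\]
For every $\epsilon\in(0,1)$ there is $m_0$ such that, for the Noiseless THRC-FB with $U\ge m\ge m_0$:
\begin{enumerate}
\item $C=\log\lambda$ if $U\le(1-\epsilon)U_*$, and $C<\log\lambda$ if $U\ge(1+\epsilon)U_*$.
\item The rate \eqref{eq:old} equals $C$ if $U\le(1-\epsilon)U_0$, and is strictly smaller if $U\ge(1+\epsilon)U_0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
It suffices to argue along arbitrary sequences with $m\to\infty$. If $K\le\sqrt L$, Lemma~\ref{lem:asym} gives $\omega\ge\log\lambda$ eventually, so $C_1=C=\log\lambda$. If $K\ge\sqrt L$, it gives
\begin{equation}\label{eq:compare}
m\omega\sim(U_*/U)^3,\qquad m\log\lambda\sim\log m.
\end{equation}
Part 2 now follows from Part 4 of Theorem~\ref{thm:closed}. We turn to Part 1.

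\textit{Converse:} If $U\ge(1+\epsilon)U_*$, then $\omega\to0$ and, for large $m$,
\[
h(\omega)\le\big((1+\epsilon)^{-3}+o(1)\big)\frac{\log m}m<\log\lambda.
\]
Part 1 of Theorem~\ref{thm:closed} gives $C<\log\lambda$.

\textit{Achievability:} If $U\le U_0/2$, then $\omega\ge\log\lambda$ eventually, and we are done. Assume $U_0/2\le U\le(1-\epsilon)U_*$, so that $K^3=m^{1-o(1)}$.

In each cycle, the transmitter places $J=\min\{W,m,\tau\}$ zeros uniformly among the last $\tau$ slots of the excursion, and sends ones elsewhere. During these slots the true battery level is at most $m$ below the vertex of $\Gamma$. A pulse in one of them ends above $m$, so it starts from a vertex at least $2m$ and is permitted. The $W\ge J$ loops then refill the battery.

Apply Lemma~\ref{lem:cycle} with $Z_j$ equal to the whole cycle. On the event $\tau\ge mK^3/L$, we have $J=\min\{W,m\}$ and $\binom\tau J\ge(K^3/L)^J$. Also, $W$ is independent of $\tau$, and $\E\min\{W,m\}=(1-\lambda^{-m})\E W$. Lemma~\ref{lem:asym} therefore gives
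\[
H(B_1|Z_1)=\E\log\binom\tau J\ge(1-o(1))\,\E W\log m.
\]
By \eqref{eq:cycle} and \eqref{eq:compare},
\[
(\E T+\E W)\log\lambda=\frac{\E W\log\lambda}{\omega}\le\big((1-\epsilon)^3+o(1)\big)\,\E W\log m.
\]
The condition of Lemma~\ref{lem:cycle} holds for large $m$, so $C=\log\lambda$.
\end{IEEEproof}

\section{Noisy THRC-FB}
Now let both hops be noisy, and put $p=\max_xP(Y_2=1|X_1=x)$. We assume $p>0$, since otherwise $C=0$. For $k\ge1$, define
\[
D_k=\max_{p(x_1^k,f)}\min\{I(X_1^k;Y_2^k|F),\,I(X_1^k,F;Y_3^k)\},
\]
where $F$ ranges over strategies of length $k$ and $X_2^k=F(Y_2^k)$. The following bounds combine code functions \cite{Kramer} with a periodic reset of the battery. Related block bounds for point-to-point channels appear in \cite{MH}.

\begin{theorem}\label{thm:noisy}
Let $k\ge1$ and $\ell\ge U$, and let $\delta$ be the probability that a $\mathrm{Binomial}(\ell,p)$ variable is smaller than $U$. The capacity of the Noisy THRC-FB satisfies
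\[
\frac{(1-\delta)D_k-h(\delta)}{k+\ell}\le C\le\frac{D_k}k.
\]
Hence $0\le D_k/k-C=O(k^{-1}\log k)$ for a fixed channel. If the first hop is noiseless, then $D_k/(k+U)\le C\le D_k/k$.
\end{theorem}
\begin{IEEEproof}
\textit{Converse:} Divide a code into blocks of length $k$, padding the last one if necessary. Given its earlier observations, the relay acts in each block by a rule that respects its current battery level. By monotonicity, this rule is a strategy. So the code is also a code for the memoryless relay channel with inputs $(X_1^k,F)$ and outputs $(Y_2^k,Y_3^k)$. In that channel $X_1^k-(F,Y_2^k)-Y_3^k$ is a Markov chain, so its capacity is $D_k$ by \eqref{eq:df}.

\textit{Achievability:} Precede each block by $\ell$ slots in which the relay is silent and the transmitter sends a symbol attaining $p$. Let $V=1$ if at least $U$ ones arrive in these slots, and $V=0$ otherwise. The relay applies $F$ if $V=1$ and stays silent if $V=0$. Call the receiver's block $\tilde Y_3^k$. This defines a memoryless relay channel in which $V$ is independent of $(X_1^k,F,Y_2^k)$. The first mutual information is unchanged, and
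\[
I(X_1^k,F;\tilde Y_3^k)\ge I(X_1^k,F;\tilde Y_3^k|V)-H(V)=(1-\delta)I(X_1^k,F;Y_3^k)-h(\delta).
\]
The lower bound follows from \eqref{eq:df}.

Some $\ell=O(\log k)$ gives $\delta\le1/k$. Since $D_k\le k$, the two bounds then differ by at most $(\ell+2)/k$. For a noiseless first hop, take $\ell=U$, so that $\delta=0$.
\end{IEEEproof}

\section{Discussions and Conclusions}
We determined the capacity of the Noiseless THRC-FB for all $1\le m\le U$. It equals the zero-error capacity and obeys a strong converse. The rate of \cite{BMA} is the first member of a sequence of convex programs that converges to it. For $m\ge2$, that rate is optimal exactly when $\omega\ge\log\lambda$, that is, when the overflow slots alone can carry the message.

\textbf{Closed forms}: Beyond the threshold of Theorem~\ref{thm:threshold}, the capacity is given by Theorem~\ref{thm:cap}, but we have no closed form. We do not know whether a finite auxiliary alphabet always attains the supremum in \eqref{eq:cap}. For accuracy $\epsilon$, our program has size polynomial in $1/\epsilon$ when $U$ is fixed, but the degree grows linearly with $U$.

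\textbf{Noisy hops}: Theorem~\ref{thm:noisy} gives the capacity to any prescribed accuracy, including the case of a noisy first hop raised in \cite{BMA}. Its bounds are multi-letter, and we have not obtained an analogue of \eqref{eq:cap} for noisy hops.

\end{document}
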